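# When Does the Algorithmic Advantage Last? Spare Messages and Windows of Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a biased Q-learning advisor who talks to a best-responding decision maker. Calvano, Possnig and Tolvanen (2026) argue that such an advisor never settles on a language, and find in simulations that its cycles beat every equilibrium. We show that the existence of a stable language alternates infinitely often as the bias $b$ varies. If the best Crawford–Sobel equilibrium has $N$ intervals, then on fine grids a stable language exists when $b>1/(2N^2)$ and none exists when $b<1/(2N^2)$. In the first case, with a small constant learning rate and noiseless payoffs, any cycling is temporary. From almost every initial condition the algorithm converges with probability one, and its payoffs are those of the best equilibrium.

## 1 Introduction

Imagine an advising algorithm with a large vocabulary. Because its interests differ from its user's, an equilibrium between them needs only a few messages. The remaining messages are still sent from time to time, so they too acquire meanings.

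*What do the spare messages come to mean? Can the algorithm keep them from upsetting its language? And if it can, will it?*

These questions determine how long the "algorithmic advantage" of Calvano, Possnig and Tolvanen (2026, henceforth CPT) can last. In their account, a spare message is sent only through random exploration, so the receiver reads it as the prior mean. Some type of sender finds that reading attractive and adopts the message, which breaks the equilibrium. CPT conclude that no equilibrium is ever learnt.

There is another possibility. Think of a platform whose price advice has settled on two messages, "low" and "high". If it sends its other messages slightly more often when demand is at its very lowest, sellers will read them as bad news, and they will tempt no other type. We call this *parking*. It takes only as much probability as exploration does, so it is almost invisible in the policy.

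Our first result determines when parking is stable. Let $a_1$ be the lowest equilibrium action. Spare messages can be parked only if $a_1\le 2b$. Parking is stable if $a_1<b$ and unstable if $a_1>b$. On fine grids this divides the biases into alternating windows. CPT's conclusion that nothing is stable holds in every second window and fails in the others. The latter cover about 71 percent of the biases that admit informative equilibria.

Our main result is global. In these latter windows the algorithm finds a stable language with probability one, and that language approximates the best Crawford–Sobel equilibrium. Any gain over equilibrium is therefore temporary.

The global result assumes noiseless payoffs and a learning rate that is small given the other parameters. It gives no useful bound on the waiting time. It does not contradict CPT's simulations, which have a finite horizon and a learning rate 500 times the final temperature.

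## 2 Related Literature

The model is CPT's, built on Crawford and Sobel (1982). For a biased sender, CPT state an impossibility theorem and otherwise rely on simulations. We give a counterexample to that theorem, replace it with a characterization, and prove convergence. Condorelli and Furlan (2023) simulate a version in which both players learn.

Chen, Kartik and Sobel (2008) select equilibria by *no incentive to separate* (NITS), which here reads $a_1\le 2b$. Gordon et al. (2024) obtain this selection from best-response dynamics in monotone strategies. Sémirat and Forges (2025) prove that better-response dynamics on partitions converge when started from full revelation. Our learner has unordered messages, outdated payoff estimates and an arbitrary starting point. It imposes a requirement strictly stronger than NITS, which sometimes no equilibrium meets.

Fudenberg and He (2018, 2026) derive beliefs after rare signals from the experimentation of patient Bayesian senders. Their 2026 belief formula concerns signals that every type strictly avoids, whereas parking rests on indifference. Sahitaj, Tsikiridis and Bichler (2026) prove local convergence of first-order methods to strict signaling equilibria in which every signal is used. The importance of updating only the chosen action is known from work on collusion (Asker, Fershtman and Pakes 2022; Banchio and Mantegazza 2022).

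Finally, our global proof borrows two ideas. Deducing convergence from the existence of a path to equilibrium is the logic of weak acyclicity (Young 1993). Building such a path by moving first in one direction and then in the other is familiar from supermodular games (Friedman and Mezzetti 2001).

## 3 The Model

The sender's type $x$ is uniform on $\{0,h,\dots,1\}$, where $h=1/(K-1)$. There are $K$ messages. The receiver plays her posterior mean $y$, and the sender earns $u(x,y)=-(y-x-b)^2$. We assume $h<b<1/2$.

Two facts are used throughout. Type $x$ strictly prefers action $y$ to action $x$ exactly when $x<y<x+2b$. Preferences also satisfy single crossing: if a type weakly prefers the lower of two actions, all lower types strictly prefer it.

A policy is an *equilibrium* if each type uses only messages that are best for it among those sent. A *partition equilibrium* consists of intervals of types, or pools, $I_1<\dots<I_n$, with means $a_1<\dots<a_n$. After relabeling, pool $i$ sends message $i$. We write $i(x)$ for the pool of $x$, and $Z$ for the set of the other $K-n$ messages, which are *spare*. The equilibrium is *strict* if each type strictly prefers its own action to the other $a_i$. This is automatic if $4b/h\notin\mathbb Z$.

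### 3.1 Algorithmic Cheap Talk

The sender keeps a table $Q(x,m)$. With temperature $\tau$ and exploration rate $\varepsilon$, it sends $m$ in state $x$ with probability

$$\bar\mu(x,m)=(1-\varepsilon)\mu(x,m)+\frac{\varepsilon}{K},\qquad \mu(x,m)=\frac{e^{Q(x,m)/\tau}}{\sum_k e^{Q(x,k)/\tau}}.$$

The receiver knows the current policy. Her action after $m$, which we call the *meaning* of $m$, is $y_m=\sum_x x\bar\mu(x,m)/P_m$, where $P_m=\sum_x\bar\mu(x,m)$. Write $U(x,m)=u(x,y_m)$. Each period a pair $(x,m)$ is drawn and only its entry is updated:

$$Q(x,m)\leftarrow Q(x,m)+\alpha_t\big(U(x,m)+\eta_t-Q(x,m)\big).\tag{1}$$

The shocks $\eta_t$ are independent, with mean zero and variance $\sigma^2\ge0$. As in CPT, the mean dynamic is

$$\dot Q(x,m)=\bar\mu(x,m)\big(U(x,m)-Q(x,m)\big).\tag{2}$$

A rest point of (2) is *stable* if all eigenvalues of its Jacobian have negative real part, and *unstable* if one has positive real part. A statement holds *for small parameters* if it holds whenever $\varepsilon$ and $\tau/\varepsilon$ are small enough, given $b$ and $K$. This includes CPT's regime $\tau/\varepsilon^2\to0$.

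## 4 Preliminary results

We first locate the spare messages. All proofs are in the appendix.

**Lemma 1.** *Let $\varepsilon\to0$ and $\tau/\varepsilon\to0$. Consider rest points whose policies converge to a strict partition equilibrium with $a_1\notin\{0,b,2b\}$. Then $a_1<2b$, and every spare message $m$ satisfies*

$$y_m\to z:=\min(a_1,\,2b-a_1),\qquad \frac{\mu(0,m)}{\varepsilon}\to\kappa:=\frac1{2z}-1,\qquad \frac{\mu(x,m)}{\varepsilon}\to0\quad(x>0).$$

Intuitively, a spare message with a higher meaning attracts some type below that meaning. That type pulls the meaning down until a lower type takes over. The process ends with type 0, which sends the message just often enough to be indifferent to it.

Next we compare the grid with the continuum. There, the best equilibrium has $N$ intervals when $\frac1{2N(N+1)}<b<\frac1{2N(N-1)}$. We split this range in two.

**Definition 1.** The *settling windows* and the *unsettled windows* are, respectively,

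$$\mathcal S_N=\Big(\frac1{2N^2},\frac1{2N(N-1)}\Big)\ \ (N\ge2),\qquad \mathcal C_N=\Big(\frac1{2N(N+1)},\frac1{2N^2}\Big)\ \ (N\ge1).$$

**Lemma 2.** *Let $b\in\mathcal S_N\cup\mathcal C_N$ and let $K$ be large. Every equilibrium, pure or mixed, induces $n\le N$ actions, with cutoffs within $O(h)$ of the $n$-interval Crawford–Sobel equilibrium. If $n<N$, then $a_1>2b$. If $n=N$, then $0<a_1<b$ for $b\in\mathcal S_N$, and $b<a_1<2b$ for $b\in\mathcal C_N$.*

## 5 Stable Languages

**Theorem 1.** *Let $\mu^*$ be a strict partition equilibrium with $a_1\notin\{0,b,2b\}$. There is $\zeta>0$ such that, for small parameters:*

1. *If $a_1<b$, some rest point has a policy within $O(\varepsilon)$ of $\mu^*$, and every rest point with a policy within $\zeta$ of $\mu^*$ is stable.*
2. *If $b<a_1<2b$, every rest point with a policy within $\zeta$ of $\mu^*$ is unstable.*
3. *If $a_1>2b$, there is no such rest point.*

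To see why $b$ is the threshold, suppose type 0 moves a little weight from the spare messages to its main message. This lowers the main message's meaning. If $a_1<b$, type 0 dislikes the change, and learning reverses it. If $a_1>b$, it likes the change, and learning reinforces it. The spare messages also become more attractive, but their values are updated too rarely to stop the drift.

**Corollary 1.** *In case 1, let the shocks be Gaussian with $\sigma>0$, and let $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. From every initial table, (1) converges to the stable rest point with positive probability.*

Take CPT's values $K=21$ and $b=0.2$. The pools $\{0,0.05,0.1\}$ and $\{0.15,\dots,1\}$ form a strict equilibrium with $a_1=0.05$. It is learnt with positive probability, with $\mu(0,m)\approx9\varepsilon$ for each of the 19 spare messages. So CPT's Theorem 4 is false as stated. The gap is in their Lemma 2, which treats the softmax probability of a spare message as exponentially small.

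*For which biases does a stable language exist?*

**Theorem 2.** *Fix $b$ in a window, and let $K$ be large with $4b/h\notin\mathbb Z$. For small parameters:*

1. *If $b\in\mathcal S_N$, stable rest points exist. As the parameters vanish, their policies approach the set of partition equilibria with $N$ pools.*
2. *If $b\in\mathcal C_N$, every rest point is unstable, and (2) converges only from a null set of tables.*

| $N$ | No stable language | Stable language |
|---|---|---|
| 2 | $1/12<b<1/8$ | $1/8<b<1/4$ |
| 3 | $1/24<b<1/18$ | $1/18<b<1/12$ |
| 4 | $1/40<b<1/32$ | $1/32<b<1/24$ |

The settling windows have total length $1-\pi^2/12$, about 71 percent of $(0,1/4)$. The biases $0.1$ and $0.2$ simulated by CPT fall in windows of opposite kinds.

## 6 The End of the Cycles

A stable language could coexist with cycles that last forever. Our main result rules this out.

**Theorem 3.** *Let $b\in\mathcal S_N$, let $K$ be large with $4b/h\notin\mathbb Z$, and fix small parameters. Suppose $\sigma=0$ and $\alpha_t=\alpha$ is small enough. For Lebesgue-almost every initial table, (1) converges to a stable rest point with probability one. The receiver's limiting expected loss is*

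$$\frac1{12N^2}+\frac{b^2(N^2-1)}3+O(1/K)+o(1),$$

*where $o(1)$ vanishes with the parameters. The sender's loss is larger by $b^2$.*

The first two terms are the loss in the best Crawford–Sobel equilibrium. Some initial tables must be excluded, because without shocks the algorithm never leaves an unstable rest point.

The proof exploits the random order of updates. Every finite sequence of updates has positive probability, so we look for one that leads to a stable language. Ours sorts the types into pools, drags the spare messages to the bottom, adjusts the pool boundaries, and finally parks the spare messages. The difficulty is that an entry can only move toward its current payoff, and each move changes what the messages mean.

## 7 Conclusion

Whether a biased Q-learner can settle depends on how its lowest type treats the messages that nobody needs. In the settling windows a slow learner eventually parks them, and its advantage over equilibrium ends. In the unsettled windows we have shown that the mean dynamic almost never converges, but we have not determined the welfare it produces. The length of the transient in the settling windows also remains open.

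## A Proofs

We argue along sequences with $\varepsilon\to0$ and $\tau/\varepsilon\to0$, suppress the sequence index, and pass to subsequences freely. Note that $\tau\log(1/\varepsilon)\to0$. The letters $c,C$ denote positive constants. A quantity is *negligible* if it is $O(e^{-c/\tau})$; it remains so after division by powers of $\varepsilon$ and $\tau$.

A pool $I$ not containing 0 is *long* if its mean exceeds the type just below it by more than $2b$, that is, if $(|I|+1)h>4b$. If the top type of $I_i$ strictly prefers $a_i$ to $a_{i+1}$, then $I_{i+1}$ is long.

A *single-entry flow* moves one entry by $\dot Q(x,m)=U(x,m)-Q(x,m)$ and fixes the others. A set of tables is *invariant* if all these flows preserve it in forward time. The box $\mathcal B=[-3,1]^{K^2}$ is invariant. A flow that updates the entries at smooth nonnegative rates, such as (2), is a limit of compositions of single-entry flows. It therefore preserves closed invariant sets.

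### A.1 Proofs of Lemmas 1 and 2

**Lemma 3.** *Fix a partition into intervals with means $a_i$, and sequences $y_i^\circ\to a_i$ and $y\to a$ in $[0,1]$. Suppose that $u(x,y)<u(x,y^\circ_{i(x)})$ along the sequence for every type with $x<a<x+2b$. Then $a\le\min(a_1,b)$.*

*Proof.* Suppose $a>b$. Along a subsequence, some fixed adjacent types satisfy $x+b\le y<x+h+b$. Since $h<b$, the hypothesis applies to both. For $x$, it forces $y^\circ_{i(x)}<y$. It also gives $u(x,a_{i(x)})\ge u(x,a)>u(x,x)$, so $a_{i(x)}>x$, and $x+h$ is in the same pool as $x$. But $x+h$ prefers $y$ to any lower action, a contradiction. Hence $a\le b$. If $a>a_1$, the hypothesis fails for type 0. ∎

*Proof of Lemma 1.* At a rest point,

$$\mu(x,m)/\mu(x,k)=\exp\{(u(x,y_m)-u(x,y_k))/\tau\}.\tag{3}$$

Lemma 3 therefore shows that the limit $a$ of a spare meaning satisfies $a\le\min(a_1,b)<1/2$. Exploration alone would give meaning $1/2$, so some type has $\mu(x,m)\ge c\varepsilon$. By (3), that type is indifferent between $a$ and its own action.

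If $a<a_1$, single crossing implies that this type is 0 and that $\mu(x,m)$ is negligible for $x>0$. Then $a=2b-a_1$ and $b<a_1<2b$.

If $a=a_1$, then $a_1<b$, and $\mu(x,m)$ is negligible outside $I_1$. Inside $I_1$ we use

$$u(x,y_m)-u(x,y_1)=\Big(1+\frac{2x}{2b-y_m-y_1}\Big)\big(u(0,y_m)-u(0,y_1)\big).\tag{4}$$

For $x>0$ the factor is at least $1+h/b$, so $\mu(x,m)=O(\mu(0,m)^{1+h/b})$.

In both cases $a=z$ and $y_m=\frac{\varepsilon/2}{\varepsilon+\mu(0,m)}+o(1)$. The stated limits follow. ∎

*Proof of Lemma 2.* Let $a_1<\dots<a_n$ be the induced actions. Put $c_0=0$, $c_n=1$, and $c_i=(a_i+a_{i+1})/2-b$ otherwise. The types inducing $a_i$ lie in $[c_{i-1},c_i]$, and those in its interior induce only $a_i$. Thus $a_i\le c_i$, which gives $a_{i+1}-a_i\ge2b$ and bounds $n$. Also $a_i=(c_{i-1}+c_i)/2+O(h)$.

Successive interval lengths therefore grow by $4b+O(h)$. They sum to one, so

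$$a_1=\frac1{2n}-(n-1)b+O(h).$$

The main term is negative for $n>N$ and exceeds $2b$ for $n<N$. For $n=N$ it lies in $(0,b)$ on $\mathcal S_N$ and in $(b,2b)$ on $\mathcal C_N$. ∎

### A.2 Proof of Theorem 1

Part 3 follows from Lemma 1. For the other parts, let $\xi$ be a perturbation of the table. The induced derivatives of the policy and the meanings are

$$\delta\mu(x,m)=\frac{\mu(x,m)}\tau\sum_k\mu(x,k)\big(\xi(x,m)-\xi(x,k)\big),\qquad v_m=\frac{1-\varepsilon}{P_m}\sum_x(x-y_m)\,\delta\mu(x,m).\tag{5}$$

At a rest point the Jacobian is $(J\xi)(x,m)=\bar\mu(x,m)[2(x+b-y_m)v_m-\xi(x,m)]$, so $\|J\|=O(1/\tau)$. For $x\in I_1$ and $m\in Z$, put $r(x,m)=\xi(x,m)-\xi(x,1)$. Let $R=\max|r(x,m)|$ and $\gamma=z\kappa/(1+\kappa)$.

**Instability when $b<a_1<2b$.** By the proof of Lemma 1, every $\mu(x,m)$ with $m\ne i(x)$ is negligible, except $\mu(0,m)\sim\kappa\varepsilon$ for $m\in Z$. By (5), the matrix $(\tau/\varepsilon)J$ is bounded. Its columns tend to zero except those of the entries $(0,m)$ with $m\in Z\cup\{1\}$. On these entries its limit acts by

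$$\xi(0,m)\mapsto-A\,r(0,m)\quad(m\in Z),\qquad \xi(0,1)\mapsto-A'\sum_{m\in Z}r(0,m),$$

where $A=2(b-z)\gamma(\kappa+1/K)$ and $A'=2(a_1-b)a_1\kappa/|I_1|$. So $\sum_Z r(0,m)$ is a left eigenvector. Since $b-z=a_1-b$, its eigenvalue is

$$|Z|A'-A=2(a_1-b)\kappa\left[\frac{|Z|\,a_1}{|I_1|}-z\,\frac{\kappa+1/K}{\kappa+1}\right].$$

If $n\ge2$, then $|Z|\ge|I_1|$, because long pools have at least four types. The bracket then exceeds $a_1-z>0$. If $n=1$, it is at least $\frac{K-1}{2K}-\frac K{8(K-1)}>0$. Hence $J$ eventually has an eigenvalue with positive real part.

**Stability when $a_1<b$.** Call a sequence of tables *parked* if the following hold:

- For $m\in Z$, we have $\mu(0,m)\sim\kappa\varepsilon$ and $y_m-y_1=O(\tau\log(1/\varepsilon))$.
- For $m\in Z$ and $x\in I_1\setminus\{0\}$, we have $\mu(x,m)=o(\varepsilon)$.
- Every other $\mu(x,m)$ with $m\ne i(x)$ is negligible.

The rest points in question are parked, by Lemma 1 and (3). Let $E$ denote terms bounded by a negligible multiple of $\|\xi\|$. At parked tables, (5) gives

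$$\tau v_m=-\gamma\,r(0,m)+o(R)+E\qquad(m\in Z),\tag{6}$$

$$P_1v_1=-\sum_{m\in Z}P_mv_m+O\big(\varepsilon\log(1/\varepsilon)R\big)+E,\qquad v_i=E\quad(2\le i\le n).\tag{7}$$

For (7), use $\delta\mu(x,1)=-\sum_Z\delta\mu(x,m)+E$ and write $x-y_1=(x-y_m)+(y_m-y_1)$.

Suppose $J\xi=\lambda\xi$ with $\xi\neq0$ and $\operatorname{Re}\lambda\ge0$. Then

$$\xi(x,m)=2(x+b-y_m)\frac{\bar\mu(x,m)}{\lambda+\bar\mu(x,m)}\,v_m,$$

so $\|\xi\|=O(\|v\|)$. By (7), $\|v\|=O(s)$, where $s=\max_Z|v_m|>0$. Put

$$w=(\kappa+1/K)\varepsilon,\qquad \theta=\frac w{\lambda+w},\qquad \theta_1=\frac1{\lambda+1},\qquad g=2(b-a_1)>0.$$

We have $\varepsilon|\theta_1|=O(|\theta|)$. Also $|\theta|\ge c\varepsilon\tau$, so $E=o(|\theta|s)$. Every $\bar\mu(x,m)$ with $m\in Z$ is of order $\varepsilon$. Therefore $R=O(|\theta|s+|\theta_1v_1|)$ and

$$r(0,m)=g(\theta v_m-\theta_1v_1)+o(|\theta|s+|\theta_1v_1|).$$

By (7), $\theta_1v_1=-\beta\varepsilon\theta_1\sum_Zv_k+o(|\theta|s)$, where $\beta=(1+\kappa)/|I_1|$. Substitute into (6), multiply by the conjugate of $v_m$, and sum over $Z$:

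$$(\tau+\gamma g\theta)\sum_Z|v_m|^2+\gamma g\beta\varepsilon\theta_1\Big|\sum_Zv_m\Big|^2=o(|\theta|s^2).$$

The numbers $1,\theta,\theta_1$ lie in one closed quadrant. The left side thus has modulus at least $\gamma g|\theta|s^2$, a contradiction.

**Existence when $a_1<b$.** We prove a stronger statement for later use.

**Lemma 4.** *Fix a strict partition equilibrium with $0<a_1<b$. Suppose closed invariant sets $S\subset\mathcal B$ contain tables whose policies converge to it and whose spare meanings are at most $b$. Then they eventually contain rest points whose policies converge to it.*

*Proof. Step 1: bring row 0 to rest.* Fix the other rows and run $\dot Q(0,\cdot)=U(0,\cdot)-Q(0,\cdot)$. Put $p_m=\mu(0,m)$. The payoff $U(0,m)=g_m(p_m)$ depends on $p_m$ alone, and

$$\tau\dot p_m=p_m\Big(\phi_m-\sum_kp_k\phi_k\Big),\qquad \phi_m=g_m-\tau\log p_m.$$

The function $\sum_m\int_0^{p_m}g_m-\tau\sum_mp_m\log p_m$ increases strictly unless all $\phi_m$ are equal. When they are equal, $p$ is constant and the row converges. So the limit set of the trajectory contains a table with row 0 at rest.

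Consider a message with $p_m\not\to0$. Its limiting meaning is 0 if it is spare. For message 1 the limit lies in $[a_1,a_1+h/2]\subset(0,2b)$, and it equals $a_1$ if $p_1\to1$. For the message of pool $i\ge2$, we have $a_i\ge(|I_i|+3)h/2$, so the limit is at least

$$a_i|I_i|/(|I_i|+1)\ge(|I_i|+1)h/2>2b.$$

Hence $\sum p_kg_k\le-c$ for every $p$. So $p_m$ increases whenever $y_m=b$, and spare meanings stay at most $b$. When row 0 is at rest, the same list shows that $p_1\to1$, that $p_2,\dots,p_n$ are negligible, and that $y_m<y_1<b$ for $m\in Z$.

*Step 2: keep row 0 at rest.* At such a table, $g_m'\le0$ for $m\in Z\cup\{1\}$. The Jacobian of the row flow is $\tau^{-1}\operatorname{diag}(g')\Sigma-I$, where $\Sigma=\operatorname{diag}(p)-pp^\top$. It has the eigenvalues of $\tau^{-1}\Sigma^{1/2}\operatorname{diag}(g')\Sigma^{1/2}-I$, which are at most $-1+o(1)$. Thus the resting value of row 0 is locally attracting and depends smoothly on the other rows.

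Alternate short updates of the other rows with relaxation of row 0. In the limit, $S$ contains the trajectory on which row 0 stays at rest and $\dot Q=U-Q$ in all other rows. This holds as long as

$$\rho=\max_{x>0,\ m\ne i(x)}\mu(x,m)/\mu(x,i(x))$$

remains $o(1)$.

*Step 3: the trajectory becomes parked.* For $m\in Z$ we have $p_m\le C(\varepsilon+\rho)$. Otherwise $y_m\le a_1/2$, which would make $p_m$ negligible. The logarithm of each ratio in $\rho$ moves at unit rate toward $(U(x,m)-U(x,i(x)))/\tau$. By (4), the exponential of this target is at most $C(\varepsilon+\rho)^{1+h/b}$ when $x\in I_1$ and $m\in Z$. It is negligible for the other pairs.

So $\rho$ remains $o(1)$ and eventually is $O(\varepsilon^{1+h/b})$, while the ratios of the other pairs become negligible. Now $y_m<b<1/2$ forces $p_m\ge c\varepsilon$. Equation (3) in row 0 then gives $y_m-y_1=O(\tau\log(1/\varepsilon))$, and hence $p_m\sim\kappa\varepsilon$.

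*Step 4: the trajectory converges.* Take $\xi=\dot Q$, and let $d=U-Q$ in the rows $x>0$. In these rows $\xi=d$, while $\xi(0,m)=2(b-y_m)v_m$. By (7), $v_i=o(\|v\|+\|d\|)$ for $i\le n$. By (6), the same bound holds for $(\tau+2\gamma(b-y_m))v_m$ with $m\in Z$. Thus $\|v\|=o(\|d\|)$ and $\dot d=-d+o(\|d\|)$, so $d$ decays exponentially. ∎

Apply Lemma 4 with $S=\mathcal B$. Start from $Q(x,i(x))=0$, from $Q(0,m)=\tau\log\sqrt\varepsilon$ for $m\in Z$, and from $-1$ elsewhere. Lemma 1 gives the $O(\varepsilon)$ bound. This proves Theorem 1. ∎

**Lemma 5.** *Every stable rest point $Q^*$ has a neighborhood $\mathcal N$ and a constant $c>0$ with the following property. If $Q_T\in\mathcal N$, $\sup_{t\ge T}\alpha_t\le c$, $\sum\alpha_t=\infty$ and $\sigma^2\sum_{t\ge T}\alpha_t^2\le c$, then $Q_t\to Q^*$ with probability at least $1/2$.*

*Proof.* Let $H$ be a quadratic Lyapunov function for the linearization. On a small sublevel set, and for small steps,

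$$\mathbb E_t[H_{t+1}]\le(1-c'\alpha_t)H_t+C\sigma^2\alpha_t^2.$$

Stopped on leaving that set, $H_t+C\sigma^2\sum_{s\ge t}\alpha_s^2$ is a nonnegative supermartingale. For small $\mathcal N$ and $c$, the maximal inequality bounds the probability of leaving by $1/2$. If the process never leaves, then almost surely $H_t$ converges and $\sum\alpha_tH_t<\infty$, so $H_t\to0$. ∎

With Gaussian shocks, $K^2$ consecutive updates can place the table in $\mathcal N$ with positive probability at any late date. This proves Corollary 1.

### A.3 Proof of Theorem 2

Define $D(Q)=\sum_{x,m}\bar\mu(x,m)\big(\partial U(x,m)/\partial Q(x,m)-1\big)$. At a rest point this is the trace of $J$. By (5),

$$\frac{\partial U(x,m)}{\partial Q(x,m)}=\frac{2(1-\varepsilon)(x-y_m)(x+b-y_m)\,\mu(x,m)(1-\mu(x,m))}{\tau P_m}.\tag{8}$$

Take rest points whose policies converge. By (3), the limit is an equilibrium. Let $q_i(x)$ be the limiting probability that $x$ induces action $a_i$.

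By (3), the type distributions that $\mu$ attaches to any two messages are ordered by likelihood ratio. If their means have the same limit, so do the distributions. The messages inducing $a_i$ therefore have limiting probabilities $\lambda_mq_i(x)$, with $\sum\lambda_m=1$. Put $\Lambda_i=\sum\lambda_m^2$ and $f_i(x)=(x-a_i)(x+b-a_i)$. Messages unused in the limit contribute $o(1/\tau)$ to $D$, so

$$\tau D\to2\sum_i\frac{\sum_xf_i(x)\,q_i(x)^2\,(1-\Lambda_iq_i(x))}{\sum_xq_i(x)}.$$

A type with $0<q_i(x)<1$ is an interior cutoff. It satisfies $x>a_i$, by Lemma 2, or $x\le a_i-2b$. Either way it contributes a positive term.

Over the types with $q_i(x)=1$, the sum of $(x-a_i)^2$ is of order $K$, by Lemma 2. The sum of $x-a_i$ is at most 2 in absolute value. So their $f_i(x)$ have a positive sum when $K$ is large.

It follows that $D>0$ eventually, unless all $q_i(x)\in\{0,1\}$ and all $\Lambda_i=1$. In that remaining case the limit is a strict partition equilibrium, and Theorem 1 and Lemma 2 apply. For small parameters we conclude:

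- If $b\in\mathcal C_N$, every rest point is unstable.
- If $b\in\mathcal S_N$, every rest point either has $D>0$, or is stable and close to a partition equilibrium with $N$ pools.

Existence in part 1 follows from Proposition 1 below, applied to the interior of $\mathcal B$. For part 2 we use the center-stable manifold theorem: the orbits that stay forever near an unstable rest point lie in a manifold of positive codimension. Finitely many such neighborhoods cover all rest points, and the flow preserves null sets. ∎

### A.4 Proof of Theorem 3

**Proposition 1.** *Under the assumptions of Theorem 2(1), the closure of every nonempty open invariant subset of $\mathcal B$ contains a stable rest point.*

Suppose this fails along a sequence of vanishing parameters, and let $S$ denote the offending closures. Pass to a subsequence along which the sets $\{(Q,\mu,y):Q\in S\}$ converge in the Hausdorff metric. Call the points of the compact limit set *configurations*.

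In a configuration, $x$ *uses* $m$ if $\mu(x,m)>0$, and is *pure* on $m$ if $\mu(x,m)=1$. A type uses only messages whose entries are maximal in its row. We modify a configuration by modifying tables in $S$ that converge to it.

#### Two kinds of moves

*Monotone moves.* Given two disjoint sets of entries, we can raise the first and lower the second until $Q\ge U$ on the first and $Q\le U$ on the second. Indeed, consider the compact set of tables in $S$ that differ from the given one only in these directions. Maximize the sum of the first entries minus the sum of the second. If an inequality failed at the maximizer, a single-entry flow would improve it.

If $(x,m)$ was raised and $(x,k)$ lowered, the new tables satisfy

$$\mu(x,k)/\mu(x,m)\le\exp\{(u(x,y_k)-u(x,y_m))/\tau\}.\tag{9}$$

We name three special cases.

- To *push* $x$ to $m$ is to raise $(x,m)$ and lower the rest of its row. This cannot reduce $\mu(x,m)$.
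- To *shift* $x$ from $k$ to $m$ is to raise $(x,m)$ and lower only $(x,k)$. This cannot reduce $\mu(x,m)$ or increase $\mu(x,k)$.
- To *refresh* unused entries is to lower them. This leaves the limiting policy unchanged.

After a push or shift to $m$, type $x$ uses no message whose limiting entry is below $u(x,y_m)$.

*Purification.* Suppose $0<\mu(x,m)<1$ in a configuration, and $y_m$ would lie outside $[x,x+b]$ at every positive value of $\mu(x,m)$. This holds in particular if $y_m<x$. Then we can change this entry alone so that $\mu(x,m)$ becomes 0 or 1, though we cannot choose which. The other probabilities in the row keep their proportions.

To see this, note that the residual $U(x,m)-Q(x,m)$ is a nonzero analytic function and that $S$ is the closure of an open set. So we may assume the residual is nonzero. By (8), it is increasing in $Q(x,m)$ while $\mu(x,m)\in[\delta,1-\delta]$, for small parameters. The single-entry flow therefore leaves that interval. Now let $\delta\to0$ slowly.

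#### Sorting the types

A *stack* is a possibly empty list of consecutive pools, starting from the top type, with two properties. Each pool is pure on a message that no other type uses. Each pool is long or contains 0. The messages of the stack are *closed*, and the others are *open*.

**Lemma 6.** *Suppose a configuration has a stack, and $\bar x>0$ is the highest type outside it. Let $a$ be the mean of its lowest pool. Then some configuration has either*

*(i) the same stack with one more pool appended, or*

*(ii) the same stack with $\bar x$ added to its lowest pool.*

*If $\bar x$ puts probability at least $1/K$ on a message whose meaning it strictly prefers to $a$, then (i) holds.*

*Proof.* Let $m^\circ$ be the message of the lowest pool. If the stack is empty, read $u(\cdot,a)=-\infty$. Otherwise $a>\bar x+2b$, so every $x\le\bar x$ strictly prefers all of $[x,\bar x]$ to $a$.

Maximize $y_m$ over configurations with this stack and open messages with $\mu(\bar x,m)\ge1/K$. Start from a maximizer, with message $m^*$ and value $y^*\le\bar x$. Refresh the closed entries in all rows $x\le\bar x$, so that they are at most $u(x,a)$. We will use the following observation.

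> (†) Let $y^*<\bar x$. Suppose a configuration has the stack, except that $\bar x$ may use $m^\circ$. Suppose every other message used by $\bar x$ is open and has meaning at least $y^*$. Then either $\bar x$ is pure on a message with meaning $y^*$, or it uses $m^\circ$ and (ii) holds.

To prove (†), purify row $\bar x$ on $m^\circ$ and on messages with meaning below $\bar x$. Continue until $\bar x$ is pure or uses only messages with meaning $\bar x$. If it ends on $m^\circ$, we have (ii). Otherwise the stack is intact. Any purification strictly raises the surviving meanings that are below $\bar x$. Maximality of $y^*$ then forces the first alternative.

If $u(\bar x,y^*)<u(\bar x,a)$, push $\bar x$ to $m^\circ$. The meaning of $m^\circ$ stays in $[a-h/2,a]$. So $\bar x$ uses only $m^\circ$ and open messages with meaning above $y^*$, and (†) gives (ii).

From now on assume $u(\bar x,y^*)\ge u(\bar x,a)$, and stop if (†) ever yields (ii). Whenever we invoke (†), the largest entry of row $\bar x$ is at least $u(\bar x,y^*)$. Under the lemma's last hypothesis the assumed inequality is strict. Then $\bar x$ does not use $m^\circ$, and we never stop.

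*Step 1. We find an interval $I$ with top $\bar x$ that is pure on an open message whose meaning exceeds every type below $I$.*

Push all types in $[y^*,\bar x]$ to $m^*$ simultaneously. Its meaning stays in $[y^*,\bar x]$. By single crossing, no type below $\bar x$ uses a closed message.

Suppose first that $y^*=\bar x$. Then $\bar x$ uses only messages with meaning $\bar x$, which no other type uses. If there is just one, take $I=\{\bar x\}$. Otherwise push $\bar x-h$ to one of them. By (9), it then uses only open messages with meaning above $\bar x-h$, so it shares them with $\bar x$. Purify row $\bar x$ on these shared messages. Either $\bar x$ becomes pure and we take $I=\{\bar x\}$, or it is left with fewer messages of its own and we repeat.

Suppose next that $y^*<\bar x$. By (9) and (†), $\bar x$ is pure on $m^*$, whose meaning is $y^*$. We claim that every type in $[y^*,\bar x]$ is pure on $m^*$, which completes the step.

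Suppose instead that one of them uses $m'\ne m^*$. By (9), $y_{m'}\ge y_{m^*}-O(\tau)$ along the sequence of tables. Shift $\bar x$ from $m^*$ to $m'$. Both meanings are below $\bar x$, so the shift preserves this inequality. By (9), $\mu(\bar x,m^*)=O(\mu(\bar x,m'))$. Thus $\bar x$ is no longer pure on $m^*$, and the limiting meaning of $m^*$ has strictly fallen. By (9) again, $\bar x$ does not use $m^*$ at all.

Consider any message that $\bar x$ now uses besides $m'$. Its entry is at least $u(\bar x,y^*)$ and is unchanged since the push, when it was at most its payoff. So it is $m^\circ$, or an open message whose meaning was then at least $y^*$. Every open message now used by $\bar x$, including $m'$, has gained weight from $\bar x$ and so has meaning above $y^*$. By (†), (ii) holds and we would have stopped. This proves the claim.

*Step 2. We enlarge $I$ until it can be closed.*

Write $m^*$ for the message of $I$. If $0\in I$, we have (i). Otherwise let $x$ be the type just below $I$, and push it to $m^*$. The meaning stays in $(x,\bar x]$, so $x$ uses no closed message. If $x$ becomes pure on $m^*$, add it to $I$ and repeat.

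Otherwise $x$ uses an open message $m'$ with $y_{m'}\le x$ and $u(x,y_{m'})\ge u(x,y_{m^*})$. Hence $y_{m^*}\ge x+2b$. The mean of $I$ is at least $y_{m^*}$, and $4b/h\notin\mathbb Z$, so $I$ is long.

Now shift the types $x'=x-h,\,x-2h,\dots,0$ from $m^*$ to $m'$, in that order. At its turn, $x'$ strictly prefers both $y_{m'}$ and $x'$ to $y_{m^*}$. The first preference follows by single crossing from the preceding type, and the second from $y_{m^*}\ge x+2b$. Its shift moves $y_{m'}$ toward $x'$ and weakly raises $y_{m^*}$. So it still strictly prefers $m'$, and it uses neither $m^*$ nor a closed message.

Finally, if $x$ uses $m^*$, purify that entry. This is allowed because the meaning is at least the mean of $I$ minus $h/2$, which exceeds $x+b$. Then $I$ or $I\cup\{x\}$ is the pool required in (i). ∎

#### Dragging down the spare messages

A *partition configuration* has a stack that covers all positive types. If 0 is outside the stack, count $\{0\}$ as a pool. Number the pools from the bottom, as before. When $I_1=\{0\}$, call type 0's most likely message 1. Type 0 may then use spare messages too.

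**Lemma 7.** *For every partition configuration, there is one with the same partition in which all spare meanings are at most $\min(a_1,b)$.*

*Proof.* Choose caps $\omega_x\to0$ with $\varepsilon=o(\omega_x)$, and with $\omega_{x'}=o(\omega_x)$ for $x'>x$. Let them vanish slowly enough that the given tables satisfy

$$\mu(x,m)\le\omega_x\,\mu(x,i(x))\qquad(m\ne i(x)).$$

When $I_1=\{0\}$, use the cap 1 instead for type 0's spare entries. All tables obeying these caps have the same limiting partition.

If $(x,m)$ is at its cap, the limiting meaning of $m$ lies outside $(x,x+2b)$. For a spare message this holds because the weight of $x$ dominates exploration and all higher types. Lower pools have means below $x$, and higher pools are long.

First minimize the sum of all entries over the tables in $S$ that obey the caps. Call the result $Q^\circ$, with meanings $y^\circ$. Every entry with $m\ne i(x)$ is at most its payoff, since otherwise it could be lowered. The entry $(x,i(x))$ is also at most its payoff, unless a cap binds in row $x$. In that case it is within $o(1)$ of the capped entry. Hence

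$$Q^\circ(x,i(x))\le u(x,y^\circ_{i(x)})\quad\text{or}\quad Q^\circ(x,i(x))\le u(x,x)+o(1).\tag{10}$$

Next maximize the sum of the spare entries under the same constraints, holding the other entries at $Q^\circ$. Let a spare message $m$ have limiting meaning $a$, and take any type with $x<a<x+2b$. The entry $(x,m)$ is not at its cap, so

$$u(x,y_m)\le Q(x,m)<Q^\circ(x,i(x)).$$

Since $u(x,a)>u(x,x)$, the first alternative in (10) must hold. Lemma 3 now applies. ∎

#### Reaching an equilibrium

*Proof of Proposition 1.* Among all stacks of all configurations, choose one whose list of pool sizes, read from the top, is lexicographically largest. A proper extension counts as larger. By Lemma 6, it belongs to a partition configuration.

*No type wants to move up.* Suppose the top type $x$ of pool $i$ prefers $a_{i+1}$ to $a_i$. Since pool $i+1$ is long, $a_i<x$. Apply Lemma 7 and refresh the unused entries of row $x$. This does not raise the limiting spare meanings, which are below $x$.

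Now shift $x$ from $i$ to $i+1$. The payoff of $i+1$ weakly improves, the payoff of $i$ weakly worsens, and every other entry is below $u(x,a_{i+1})$. So $x$ becomes pure on $i+1$. This gives a lexicographically larger stack, a contradiction.

Among partition configurations in which no top type wants to move up, choose one that maximizes $\sum_i(\text{number of types below }I_i)$.

*No type wants to move down.* Suppose the bottom type $x$ of pool $i+1$ prefers $a_i$. Transferring it to pool $i$ raises both means. In the resulting partition no top type wants to move up, so its upper pools are long, and the objective is larger. It remains to show that a configuration with this partition exists.

Apply Lemma 7, refresh the unused entries of row $x$, and shift $x$ from $i+1$ to $i$. Then $x$ uses no pool message other than $i$. Its spare entries are at most $u(x,\min(a_1,b))$. So it is pure on $i$, except possibly when $i=1$ and $a_1\le b$.

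In that case, pools $2,\dots,n$ without $x$ form a stack. Type $x$ uses only messages with meaning in $[a_1,x]$, which it strictly prefers to the mean of the lowest pool of that stack. Lemma 6(i) appends a pool with top $x$. Since $x+h=2a_1+2h<4b$, no pool inside $[h,x]$ is long. The appended pool is therefore $\{0,\dots,x\}$, as required.

This contradicts maximality. By single crossing, the chosen partition is an equilibrium.

*Type 0 does not want to separate.* Suppose $a_1>2b$. Apply Lemma 7, refresh type 0's entries for messages $2,\dots,n$, and shift type 0 from message 1 to a spare message. That message's meaning stays in $[0,b]$, which type 0 strictly prefers to the meaning of every pool message. So type 0 leaves its pool and joins no other. In the new partition no top type wants to move up, and the objective is larger, a contradiction.

Lemma 2 now gives $0<a_1<b$. By Lemmas 7 and 4, the sets $S$ contain rest points whose policies converge to this equilibrium. They are stable by Theorem 1, contrary to the choice of $S$. ∎

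#### From reachability to convergence

Now fix small parameters. Let $F$ be the set of tables in $\mathcal B$ from which no finite composition of single-entry flows reaches the basin of a stable rest point of (2). The set $F$ is compact and invariant. Its interior is invariant too, because the flows are diffeomorphisms. By Proposition 1, that interior is empty.

*Step 1: the structure of $F$.* Let $\mathcal M$ be the set of tables at which every meaning is $1/2$ and every row $x\ne1/2$ is at rest. We show that each $Q\in F$ is a rest point or lies in $\mathcal M$.

Call an entry *active* if it differs from its payoff. Among the tables reachable from $Q$, including $Q$ itself, choose $Q'$ whose set $G$ of active entries contains that of $Q$ and is maximal. If $G$ is empty, then $Q$ is a rest point. Otherwise let $\Pi$ be the affine space of tables that agree with $Q'$ outside $G$.

Short flows from $Q'$ along the entries of $G$ fill a relatively open subset of $\Pi$, on which those entries stay active. By maximality, all other entries are inactive there. By analyticity, they are inactive on all of $\Pi$. So all flows preserve $\Pi$ in both time directions, and $Q\in\Pi$.

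Since $F$ has empty interior, some entry $(x,m)$ lies outside $G$. For any such entry, $u(x,y_m)$ is constant on $\Pi$, and hence so is $y_m$. By (5), this forces $y_m=x'$ for every $(x',k)\in G$. Thus $G$ lies in a single row $x'$. Every column then has an entry outside $G$, so every meaning equals $x'$. Meanings average to the prior mean, so $x'=1/2$ and $Q\in\mathcal M$.

*Step 2: a weighted volume expands near $F$.* Rest points in $F$ are not stable, so they have $D>0$ by Section A.3. On $\mathcal M$, all rows $x\neq1/2$ are uniform, and (8) gives $D\ge c/\tau-K>0$.

Let $f$ be the vector field of (2), let $d=U-Q$, and put $\psi=\exp(-A\|d\|_2^2)$. At rest points, $\operatorname{div}(\psi f)=\psi D$. On $\mathcal M$, the mean dynamic leaves $U$ constant, so

$$\operatorname{div}(\psi f)/\psi\ge D-C\|d\|_2+2A(\varepsilon/K)\|d\|_2^2.$$

This is positive for large $A$. Hence $\operatorname{div}(\psi f)\ge c\psi$ on a relatively open neighborhood $W$ of $F$ in $\mathcal B$.

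*Step 3: the algorithm does not stay in $W$.* Let $T_e$ be the update (1) of entry $e$. It is chosen with probability $\pi_e=\bar\mu(e)/K\ge\varepsilon/K^2$. For small $\alpha$, it is a diffeomorphism of the space of tables and preserves $\mathcal B$.

One step maps a density bounded by $\psi$ to a density that, on $W$, is bounded by

$$\sum_e\frac{\psi\,\pi_e}{\det \nabla T_e}\circ T_e^{-1}=\psi-\frac\alpha K\operatorname{div}(\psi f)+O(\alpha^2)\le(1-c'\alpha)\psi.$$

So the mass that stays in $W$ decays geometrically. From almost every table, the probability of staying in $W$ forever is zero. Updates preserve absolute continuity of the law, so the same holds for staying in $W$ from some date onward.

The table almost surely enters $\mathcal B$, because every entry is updated infinitely often toward payoffs in $[-9/4,0]$. From almost every initial table, it therefore almost surely visits $\mathcal B\setminus W$ infinitely often.

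*Step 4: each visit gives a chance of convergence.* From any table in $\mathcal B\setminus W$, a finite composition of single-entry flows reaches a basin. By approximating (2), it can be continued into a neighborhood $\mathcal N$ from Lemma 5. For small $\alpha$, repeated updates of one entry approximate that entry's flow.

Since $\mathcal B\setminus W$ is compact, finitely many compositions suffice. So for each small $\alpha$ there is $T$ such that, from every table in this set, some sequence of at most $T$ updates reaches such a neighborhood. At each visit, the conditional probability of converging to a stable rest point is thus at least $\frac12(\varepsilon/K^2)^T$. Lévy's zero–one law gives convergence with probability one.

The receiver's loss follows from Theorem 2(1), Lemma 2, and the residual variance of the $N$-interval equilibrium in Crawford and Sobel (1982). The sender loses $b^2$ more because the receiver's action is unbiased. ∎
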